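\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Oc{\mathcal{O}}
\def\Ec{\mathcal{E}}
\def\Lc{\mathcal{L}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}

\title{Liquidation of an indivisible asset with finitely many gambles: rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fabre, Royer and Touzi showed that the value of selling an indivisible asset, for an agent with access to fair gambles, is the limit of a sequence of alternating concave envelopes. We quantify this convergence. Suppose that the utility $U$ is $C^2$, with relative risk aversion in $[p_0,p_1]\subset(0,\infty)$, and that the ratio $2\mu/\sigma^2$ of the price diffusion is bounded, with supremum less than $p_0\wedge1$. Then the error of the $n$-th envelope is at most $CwU'(w)/n^2$ at every state, where $w$ is total wealth. For power utility and geometric Brownian motion, in the part of this range where gambling is useful, we compute all the envelopes and the limit of $n^2$ times the error. The exponent $2$ is therefore optimal and, contrary to an earlier statement, the iteration does not terminate. If the supremum is allowed to equal $p_0$, the value can be finite and the convergence arbitrarily slow.
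\end{abstract}

\section{Introduction}

A risk averse agent owns an indivisible asset and chooses when to sell it. Until the sale she may stake her other wealth in fair gambles which are uncorrelated with the asset. Henderson and Hobson \cite{hh} discovered that such gambles can increase her expected utility. They solved the problem for power utility and a geometric Brownian price, and their optimal strategy involves infinitesimal bets placed according to a local time. Correlated investments are treated by Evans, Henderson and Hobson \cite{ehh}.

Fabre, Royer and Touzi \cite{frt} considered a general utility and a general scalar diffusion. They put the price in natural scale and take concave envelopes of the payoff, alternately in the price and in the liquid wealth. Their main theorem says that the resulting sequence $\bar U^n$ increases to the value function. The level $\bar U^{2n+1}$ can be approached with at most $n$ bets. The speed of convergence thus governs both the accuracy of this numerical scheme and the number of bets which suffices for near optimality. No rate is given in \cite{frt}, and we know of none in later work on this problem.

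Our aim is to make that theorem quantitative. Under explicit bounds on the relative risk aversion and on the coefficients of the diffusion (Assumption \ref{ass}), we prove an error bound of order $n^{-2}$, uniform in relative terms over the unbounded state space. In the model of \cite{hh}, for the parameters in this class at which gambling is useful, we compute every $\bar U^n$ and the exact constant in front of $n^{-2}$. This shows that the order cannot be improved. It also corrects the assertion of \cite[Proposition 3.7(iii)]{frt} that two envelopes suffice there. On the boundary of our assumption we show that there is no rate at all. Finally, under the localization hypothesis of \cite{frt}, we obtain the local rate $n^{-1}$ for every concave utility, and $n^{-2}$ when $U'$ is locally Lipschitz.

Alternating envelopes are closely tied to the bi-martingales of Aumann and Hart \cite{ah}, and their speed has been studied in communication problems, where the iteration is due to Ma and Ishwar \cite{mi}. There, Braverman, Garg, Pankratov and Weinstein \cite{bgpw} found the order $n^{-2}$ for the two-bit AND function. Braverman and Schneider \cite{bs} obtained a general polynomial rate, with a small exponent, by first discretizing a protocol and then reducing its number of alternations. Paes Leme, Schneider, Shang and Zheng \cite{pssz} proved finite or geometric convergence on certain small planar grids. These results concern specific payoffs on compact sets and do not apply here.

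Our proof also starts by discretizing. The passage between separately concave functions and their restrictions to grids goes back to Matou\v sek and Plech\'a\v c \cite{mp}; see also \cite{mat} for the special features of the plane. We allow gambling only on a price grid of relative mesh $h$, at a cost of order $h^2$. On this grid, one of the two outcomes of each waiting period can be taken to be a sale, a pattern similar to those of the explicit solutions in \cite{hh,bgpw}. Hence $O(1/h)$ bets settle a fixed proportion of the problem, and the remainder can be handled on a coarser grid. A comparison with the solution of \cite{hh} and a bound on expected marginal utility control the unbounded state space.

Section \ref{s:pb} recalls the problem and Section \ref{s:main} states the results. Section \ref{s:grid} studies the problem on a grid, and Section \ref{s:rate} derives the rates. The power utility computations are in the Appendix, which is independent of Sections \ref{s:grid} and \ref{s:rate}.

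\section{Problem formulation}\label{s:pb}

We use the setting of \cite{frt}. The price of the asset solves
$$dY_t=Y_t\big[\mu(Y_t)dt+\sigma(Y_t)dB_t\big],\qquad Y_0=y>0,$$
where $B$ is a Brownian motion, and $\mu$ and $\sigma>0$ are bounded and locally Lipschitz. The utility $U:[0,\infty)\to\R\cup\{-\infty\}$ is nondecreasing, concave, and finite on $(0,\infty)$. The value function is
$$V(x,y):=\sup_{(X,\tau)}\E\big[U(X_\tau+Y_\tau)\big].$$
Here $\tau$ is a finite stopping time and $X$ is a c\`adl\`ag martingale with $X_0=x$ and $[X,B]=0$. One requires that $X+Y\ge0$ up to time $\tau$, and that the variables $U(X_{\tau'}+Y_{\tau'})^-$, over stopping times $\tau'\le\tau$, be uniformly integrable. We always assume one of the two richness conditions of \cite{frt}: (H1) there is a Brownian motion independent of $B$, or (H2) the filtration may be enlarged by a sequence of independent uniform variables.

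Put $\gamma:=2\mu/\sigma^2$. Let $S$ be a scale function, that is, a solution of $yS''+\gamma S'=0$ with $S'>0$. Let $J$ be its range and $R:=S^{-1}\in C^2(J)$. Define
$$D:=\{(x,z)\in\R\times J:\ x+R(z)>0\}.$$
For a point $(x,z)\in D$ we systematically write
$$y=R(z),\qquad w=x+y,$$
and we set $\bar U(x,z):=U(w)$ and $\bar V(x,z):=V(x,y)$. The successive concave envelopes are
$$\bar U^0:=\bar U,\qquad \bar U^{2n+1}:=(\bar U^{2n})^{{\rm conc}_z},\qquad \bar U^{2n+2}:=(\bar U^{2n+1})^{{\rm conc}_x}.$$
They increase to $\bar U^\infty$, the smallest majorant of $\bar U$ which is \emph{separately concave}, meaning concave in each variable. The domain used in \cite{frt} also contains the points where $w=0$. Such a point is the left end of its horizontal and vertical sections, and $U(0)\le U(0+)$, so omitting it does not change the envelopes on $D$.

\begin{Theorem}[{\cite[Theorem 3.2]{frt}}]\label{t:frt}
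We have $\bar V=\bar U^\infty$ on $D$. This function is either finite and continuous on $D$, or identically $+\infty$.
\end{Theorem}

This is the only result of \cite{frt} on which our proofs rely. To interpret $\bar U^n$, note that a chord in the variable $z$ is realized by waiting until the price leaves an interval, and a chord in $x$ by a fair bet with two outcomes. Thus, under (H2), strategies with at most $n$ bets come arbitrarily close to $\bar U^{2n+1}$; see \cite[Section 5.1]{frt}.

\section{Main results}\label{s:main}

\subsection{General utility function}

\begin{Assumption}\label{ass}
The function $U$ is $C^2$ on $(0,\infty)$ with $U'>0$. There are constants $0<p_0\le p_1$ and $\gamma_0\le\gamma_1<p_0\wedge1$ such that
$$p_0\le-\frac{wU''(w)}{U'(w)}\le p_1\quad\text{and}\quad\gamma_0\le\gamma(y)\le\gamma_1\qquad\text{for all }w,y>0.$$
\end{Assumption}

Our main result is the following quantitative form of Theorem \ref{t:frt}.

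\begin{Theorem}\label{t:main}
Under Assumption \ref{ass} there is a constant $C$, depending only on $(p_0,p_1,\gamma_0,\gamma_1)$, such that
$$0\le V(x,y)-\bar U^n(x,S(y))\le\frac{C}{n^2}\,(x+y)\,U'(x+y)$$
for all $n\ge1$, $y>0$ and $x>-y$.
\end{Theorem}

Up to a constant, the right-hand side is the utility of a fraction $n^{-2}$ of total wealth. The proof is in Section \ref{s:global}, and Theorem \ref{t:power} below shows that the exponent is optimal. The next result, proved in Section \ref{s:slow}, shows that the inequality $\gamma_1<p_0$ cannot be relaxed to $\gamma_1\le p_0$, even when $V$ is finite.

\begin{Theorem}\label{t:slow}
Let $Y$ be a geometric Brownian motion with $\gamma=1/2$. Let $P\in D$, and let $(\eps_n)_{n\ge0}$ be positive numbers tending to $0$. There is a utility $U\in C^2(0,\infty)$, with $U'>0$ and $1/2<-wU''/U'<1$, such that $\bar V$ is finite on $D$ and
$$\bar V(P)-\bar U^n(P)\ge\eps_n\qquad\text{for all }n\ge0.$$
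\end{Theorem}

Assumption 3.4 of \cite{frt} asks that every point of $D$ belong to a set $\Oc$ as in the next statement. It can replace Assumption \ref{ass}, as we show in Section \ref{s:local}.

\begin{Theorem}\label{t:local}
Let $U,\mu,\sigma$ be as in Section \ref{s:pb}. Let $\Oc$ be a nonempty bounded open set with ${\rm cl}(\Oc)\subset D$ and $\bar U^\infty=\bar U$ on $\partial\Oc$. Then $\sup_\Oc(\bar V-\bar U^n)=O(n^{-1})$. If $U$ has a locally $\alpha$-H\"older derivative on $(0,\infty)$, with $0<\alpha\le1$, then $\sup_\Oc(\bar V-\bar U^n)=O(n^{-1-\alpha})$.
\end{Theorem}

We do not know whether the exponents below $2$ in Theorem \ref{t:local} are optimal.

\subsection{The power utility case}

Let $\mu$ and $\sigma$ be constant, and let $U=U_p$, where $U_p(w)=(w^{1-p}-1)/(1-p)$ for $p>0$, $p\ne1$, and $U_1=\ln$. Assume $0<\gamma<p\wedge1$, so that Assumption \ref{ass} holds, and take $z=y^{1-\gamma}$. Put
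$$k:=p-\gamma,\qquad t_*:=\Big(\frac{k+1}{1-\gamma}\Big)^{1/p}>1.$$
We consider the parameters for which
\begin{equation}\label{gamble}
k(k+1)U_p(t_*)<p.
\end{equation}
For $p\ne1$ one has $k(k+1)U_p(t_*)-p=\frac{1-\gamma}{1-p}(kt_*-k-p)$. Hence \eqref{gamble} says that $\gamma$ exceeds the threshold above which gambling is useful, denoted $\gamma_-$ in \cite{hh} and $\hat\gamma_p$ in \cite{frt}.

Define
$$g(t):=t-1+\frac{t^p-1}{k}-t^pU_p(t),\qquad t\ge1.$$
We shall see that $g(t)=t-1$ has exactly one root $t_1>1$, and that \eqref{gamble} means $t_*<t_1$. For $1<t\le t_1$ put
$$\eta(t):=\frac1{g(t)},\quad \xi(t):=t\eta(t)-1,\quad \lambda(t):=(1+\xi(t))^{-p},\quad \Theta(t):=\frac{1-t^{-p}}{k}\,\eta(t)^{1-\gamma},$$
and let $F_t(x,y):=U_p(y)+y^{1-p}\varphi_t(x/y)$, where
$$\varphi_t(r):=\begin{cases}
U_p(1+r),&-1<r\le\xi(t),\\
U_p(1+\xi(t))+\lambda(t)(r-\xi(t)),&\xi(t)\le r\le\eta(t),\\
U_p(r)+\Theta(t)r^{-k},&r\ge\eta(t).
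\end{cases}$$
We write $\eta_*,\xi_*,\lambda_*,\Theta_*$ for the values at $t_*$.

\begin{Theorem}\label{t:power}
In this model, assume $0<\gamma<p\wedge1$ and \eqref{gamble}.

{\rm(i)} The equations
$$\Theta(t_{2j})=\Theta(t_{2j-1}),\qquad\lambda(t_{2j+1})=\lambda(t_{2j}),\qquad j\ge1,$$
determine unique numbers $t_{2j}\in(1,t_*)$ and $t_{2j+1}\in(t_*,t_1)$. We have $\bar U^n(x,z)=F_{t_n}(x,y)$ for all $n\ge1$. Moreover $t_n\to t_*$ and $V=F_{t_*}$.

{\rm(ii)} For $y>0$ and $r=x/y>-1$,
$$\lim_{n\to\infty}n^2\big(\bar V-\bar U^n\big)(x,z)=\Lambda\,y^{1-p}\times\begin{cases}(r-\xi_*)^+,&r\le\eta_*,\\ (\eta_*-\xi_*)(\eta_*/r)^k,&r\ge\eta_*,\end{cases}$$
where
$$\Lambda:=\frac{9p^2(k+1)\eta_*\lambda_*}{2k\nu^2}>0,\qquad\nu:=k+\frac{\eta_*}{\eta_*-\xi_*}.$$
\end{Theorem}

The formula $V=F_{t_*}$, with its three regions, is due to Henderson and Hobson \cite{hh}. The new assertions concern the full sequence of envelopes and its asymptotics.

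\begin{Remark}
For these parameters, Proposition 3.7(iii) in the arXiv version of \cite{frt} states that $\bar U^\infty=\bar U^2$. By (ii), we have instead $\bar U^n<\bar U^\infty$ on $\{x>\xi_*y\}$ for every $n$. The step which fails in \cite{frt} is the concavity of $\bar U^2$ in $z$: by \eqref{LF} and \eqref{signs} below, $\bar U^2$ is strictly convex in $z$ when $x/y$ is slightly smaller than $\eta(t_2)$.

As a check, take $p=1/2$ and $\gamma=2/5$, so that $t_1=25$. For large $x/y$, the coefficient $\Theta$ in $\bar U^2$ is $8\cdot24^{-3/5}\approx1.19$, whereas \cite[Lemma 8]{hh} gives $\Theta_*\approx1.34$ for $V$. Note also that $\{x>\xi_*y\}$ is connected and unbounded, so none of its points is covered by Theorem \ref{t:local}.
\end{Remark}

\section{Gambling on a grid of prices}\label{s:grid}

From now on we abbreviate $f:=\bar U$, $f_n:=\bar U^n$ and $u:=\bar U^\infty$. In this section $u$ is finite.

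\subsection{Splittings and localization}

Consider a random sequence $P=P_0,P_1,\dots,P_i$ in $D$. Suppose that at each step, given the past, the point either stays put or moves to one of the two ends of a horizontal or vertical segment containing it, with the probabilities which preserve the mean. We then call $Q=P_i$ an \emph{$i$-splitting} of $P$. It takes finitely many values, and $\E[v(Q)]\le v(P)$ for separately concave $v$.

Let $(v_m)$ be a nondecreasing sequence of functions, concave in $x$ for even $m$ and in $z$ for odd $m$. One of $v_{m+1},v_{m+2}$ is concave in any prescribed variable. By induction on $i$, therefore,
\begin{equation}\label{split}
\E[v_m(Q)]\le v_{m+2i}(P).
\end{equation}

\begin{Lemma}\label{l:paste}
Let $\Oc\subset D$ be open, with $u=f$ on $D\cap\partial\Oc$, and let $v:\Oc\to\R$ satisfy $v\ge f$.

{\rm(i)} If $v\le u$ and $v$ is concave on every horizontal segment in $\Oc$, then its extension by $u$ to $D$ is concave in $x$. The same holds for vertical segments and the variable $z$.

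{\rm(ii)} If $v$ is concave on all horizontal and vertical segments in $\Oc$, then $v\ge u$ on $\Oc$.
\end{Lemma}

\begin{proof}
(i) Restrict the extension to a line in the given direction. It is continuous, since at points of $\partial\Oc$ it is squeezed between $f$ and $u$. Near each point it lies below an affine function which touches it at that point: use a supporting line of $v$ at points of $\Oc$, and one of $u$ elsewhere. A continuous function with this property is concave. Otherwise its difference with some chord would have a negative minimum, and the property would fail at the leftmost minimizer.

(ii) By (i), the extension of $v\wedge u$ is a separately concave majorant of $f$, so it dominates $u$.
\end{proof}

\subsection{Construction of a short strategy}

A function on a subset $E\subset D$ is called separately concave if it satisfies the concavity inequality for any three points of $E$ on a horizontal or vertical line. Let $u_E$ be the smallest such majorant of $f$ on $E$. Then $f\le u_E\le u$, and $u_E$ increases with $E$.

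Given $z_0\in J$, $\ell<z_0$ and $h>0$, consider the grid
\begin{equation}\label{grid}
G:=J\cap\{\ell+(z_0-\ell)e^{jh}:j\in\mathbb Z\},\qquad D_G:=\{(x,z)\in D:z\in G\},
\end{equation}
and write $u_G$ for $u_{D_G}$. Let $I$ denote linear interpolation in $z$ between vertically adjacent points of $D_G$. Wherever it is defined, $Iu_G$ dominates $If$ and is concave along horizontal and vertical segments.

The next lemma is the key estimate. A random walk needs about $h^{-2}$ steps to travel a fixed distance on this grid, whereas here the relevant number of steps is $h^{-1}$.

\begin{Lemma}\label{l:key}
Let $P=(x_0,z_0)\in D_G$, $N\ge1$ and $\eps>0$. There are a $2N$-splitting $Q=(X,Z)$ of $P$, with all its steps in $D_G$, and an event $A$, such that
\begin{align}
u_G(P)&\le\eps+\E\big[f(Q)\1_{A^c}+u_G(Q)\1_A\big],\label{key1}\\
\E\big[\sqrt{Z-\ell}\;\1_A\big]&\le e^{-Nh/2}\sqrt{z_0-\ell}.\label{key2}
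\end{align}
\end{Lemma}

\begin{proof}
\emph{Step 1: reduction to a finite set.} The finite sets $E=(E_1\times E_2)\cap D$, with $E_1\subset\R$ and $E_2\subset G$ finite, form a directed family which covers $D_G$. So $\sup_Eu_E$ is separately concave on $D_G$, and it equals $u_G$. Fix such an $E\ni P$ with $u_E(P)\ge u_G(P)-\eps$, and put $v:=u_E$.

Call a point of $E$ \emph{$x$-flat} if it has two horizontal neighbours in $E$ and $v$ is affine on these three points. Define \emph{$z$-flat} likewise. A \emph{corner} is a point which is neither. At a corner $v=f$, since otherwise we could lower $v$ slightly at that point and keep a separately concave majorant.

Starting from $P$, we move as follows. From an $x$-flat point, split horizontally to the nearest points on each side which are not $x$-flat. From a point which is $z$-flat but not $x$-flat, split vertically to the nearest points which are not $z$-flat. At a corner, stay put. The function $v$ is affine along each segment used, so $v(P_i)$ is a martingale. Horizontal and vertical moves alternate until a corner is reached. Let $Q:=P_{2N}$, and let $A$ be the event that $Q$ is not a corner. Then \eqref{key1} holds.

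\emph{Step 2: one end of every vertical move is a corner.} Suppose that $(x,z)$ is split to $(x,z')$ and $(x,z'')$, with $z'<z<z''$, and that neither is a corner. Both are then $x$-flat. Let $x_-<x<x_+$ be the neighbours of $x$ in $E_1$, and write $x=ax_-+(1-a)x_+$. The set $D$ is stable under increasing either coordinate, so
$$d(\zeta):=v(x,\zeta)-a\,v(x_-,\zeta)-(1-a)\,v(x_+,\zeta)$$
is defined for all $\zeta\in E_2\cap[z',z'']$. It is nonnegative by concavity in $x$. It is convex, because $v(x,\cdot)$ is affine on this set and the functions $v(x_\pm,\cdot)$ are concave. It vanishes at $z'$ and $z''$. Hence $d(z)=0$, so $(x,z)$ is $x$-flat, contrary to the rule for vertical moves.

\emph{Step 3: decay.} In such a move, $z''$ is reached with probability
$$\frac{z-z'}{z''-z'}\le\frac{z-\ell}{z''-\ell}.$$
Its contribution to the expectation of $\sqrt{\,\cdot-\ell}$ is thus at most $e^{-h/2}\sqrt{z-\ell}$. The same bound holds for the contribution of $z'$, since $z'-\ell\le e^{-h}(z-\ell)$. Let $Z_i$ be the second coordinate of $P_i$, and let $N_i$ count the vertical moves among the first $i$ steps. By Step 2,
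$$e^{N_ih/2}\sqrt{Z_i-\ell}\;\1_{\{P_i\text{ is not a corner}\}}$$
is a supermartingale. Since $N_{2N}=N$ on $A$, we obtain \eqref{key2}.
\end{proof}

Using a single grid would cost a logarithmic factor. The following recursion avoids this, and amounts to doubling the mesh at each stage of the strategy.

\begin{Lemma}\label{l:rec}
Let $K,\theta,h_0>0$ and $0<\beta\le2$. Let $(e_m)_{m\ge0}$ be nonnegative and nonincreasing, with $e_0\le K$ and
$$e_{m+4N}\le Kh^\beta+Ke^{-\theta Nh/2}e_m\qquad\text{for all }m\ge0,\ N\ge1,\ 0<h\le h_0.$$
Then $e_n\le Cn^{-\beta}$ for $n\ge1$, where $C$ depends only on $(K,\theta,h_0,\beta)$.
\end{Lemma}

\begin{proof}
Choose $M>0$ with $Ke^{-\theta M/2}\le1/8$, and an integer $N_0\ge M/h_0$. For $N\ge N_0$, the choice $m=4N$, $h=M/N$ gives $e_{8N}\le K(M/N)^\beta+e_{4N}/8$. Put $N_j:=2^jN_0$ and $a_j:=N_j^\beta e_{4N_j}$. Then $a_{j+1}\le4KM^\beta+a_j/2$, so $a_j\le\max(KN_0^\beta,8KM^\beta)$. The result follows by monotonicity of $(e_m)$.
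\end{proof}

\section{Rate of convergence}\label{s:rate}

\subsection{Upper bound on a bounded region}\label{s:local}

\begin{proof}[Proof of Theorem \ref{t:local}]
The function $u$ is finite on $\partial\Oc$, hence on $D$. We treat the first assertion as the case $\alpha=0$. Choose $\ell$ and $L$ with $1\le z-\ell\le L$ on $\Oc$, and put $e_m:=\sup_\Oc(u-f_m)<\infty$.

Fix $P=(x_0,z_0)\in\Oc$ and take the grid \eqref{grid}. On a compact neighbourhood of ${\rm cl}(\Oc)$ in $D$, the function $f$ is Lipschitz, and $f_z$ is $\alpha$-H\"older if $\alpha>0$. So there are $h_0$ and $K$, independent of $P$, such that for $h\le h_0$ the interpolation is defined on $\Oc$ and $f\le If+Kh^{1+\alpha}$ there. Lemma \ref{l:paste}(ii), applied to $Iu_G+Kh^{1+\alpha}$, gives $u(P)\le u_G(P)+Kh^{1+\alpha}$.

Let $v_m$ equal $f_m$ on $\Oc$ and $u$ elsewhere. By Lemma \ref{l:paste}(i), inequality \eqref{split} applies to this sequence. With $Q$ and $A$ from Lemma \ref{l:key},
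\begin{align*}
f_{m+4N}(P)\ge\E[v_m(Q)]&\ge\E\big[f(Q)\1_{A^c}+u(Q)\1_A\big]-e_m\,\P\big[A\cap\{Q\in\Oc\}\big]\\
&\ge u(P)-Kh^{1+\alpha}-\eps-\sqrt L\,e^{-Nh/2}e_m.
\end{align*}
Let $\eps\to0$, take the supremum over $P$, and apply Lemma \ref{l:rec}.
\end{proof}

\subsection{Upper bound under Assumption \ref{ass}}\label{s:global}

In this subsection all constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $(p_0,p_1,\gamma_0,\gamma_1)$. Fix $p$ with $\gamma_1^+<p<p_0\wedge1$. As $\gamma\uparrow p$ we have $k\to0$ while $t_*$ stays bounded. After increasing $\gamma_1$, we may therefore assume that $0<\gamma_1<p$ and that the pair $(p,\gamma_1)$ satisfies \eqref{gamble}.

For $\rho\ge1$, Assumption \ref{ass} gives
$$\rho^{-p_1}\le\frac{U'(\rho w)}{U'(w)}\le\rho^{-p_0},\qquad\rho^{-\gamma_1}\le\frac{S'(\rho y)}{S'(y)}\le\rho^{-\gamma_0}.$$
In particular $S(0+)$ is finite, and we normalize it to be $0$. By integration,
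\begin{equation}\label{scale}
\rho^{1-\gamma_1}\le\frac{S(\rho y)}{S(y)}\le\rho^{1-\gamma_0},\qquad\rho\ge1.
\end{equation}
Thus $J=(0,\infty)$ and $1-\gamma_1\le yS'(y)/S(y)\le1-\gamma_0$. Since $R''=\gamma(R)R'^2/R$, it follows that
\begin{equation}\label{Rder}
zR'(z)\asymp y,\qquad z^2|R''(z)|\lesssim y.
\end{equation}

We first compare the problem with the power model with parameters $(p,\gamma_1)$. Let $F_{t_*},\xi_*,\eta_*,\Theta_*$ refer to that model, and put
$$\Oc:=\{(x,z)\in D:\ x>\xi_*y\}.$$
Since $\xi_*>-1$, we have $y\lesssim w$ on $\Oc$.

\begin{Lemma}\label{l:barrier}
{\rm(i)} There is a separately concave function $\Psi$ on $D$ with $\Psi\asymp w^{1-p}$.

{\rm(ii)} We have $u=f$ outside $\Oc$, and $u-f\lesssim wU'(w)(y/w)^{1-\gamma_1}$ on $\Oc$.

{\rm(iii)} Let $v$ be concave on a horizontal section of $D$, with $f\le v\le u$. Then both one-sided derivatives of $v$ are $\asymp U'(w)$.
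\end{Lemma}

\begin{proof}
Put $\Psi:=1+(1-p)F_{t_*}(x,y)$ and $c:=\Psi^{1/(1-p)}$. By Theorem \ref{t:power}, $\Psi\ge w^{1-p}$, with equality outside $\Oc$, and $\Psi$ is concave in $x$ and in $y^{1-\gamma_1}$. It is nondecreasing in the latter variable, being concave and positive on a half-line. The map $z\mapsto R(z)^{1-\gamma_1}$ is concave, since $y^{\gamma_1}S'(y)$ is nondecreasing. Hence $\Psi$ is separately concave in $(x,z)$.

The function $c$ is continuous and homogeneous of degree one in $(x,y)$. So $c\asymp w\asymp y$ when $\xi_*y\le x\le\eta_*y$. When $x\ge\eta_*y$, we have $x\asymp w$ and
$$c=x\big[1+(1-p)\Theta_*(y/x)^{1-\gamma_1}\big]^{1/(1-p)}.$$
Thus $0\le c-w\lesssim w(y/w)^{1-\gamma_1}$ on $\Oc$, and $w\le c\le C_0w$ on $D$ for some $C_0\ge1$. This proves (i).

The map $s\mapsto U(s^{1/(1-p)})$ is increasing, and it is concave because $w^pU'(w)$ is nonincreasing. So $U(c)$ is a separately concave majorant of $f$. Therefore $u\le U(c)\le f+U'(w)(c-w)$, which gives (ii).

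In (iii) we have $U(w)\le v\le U(C_0w)$. By concavity, the one-sided derivatives of $v$ lie between
$$\frac{U(2C_0w)-U(C_0w)}{2C_0w}\qquad\text{and}\qquad\frac{U(C_0w)-U(w/2)}{w/2},$$
and both quantities are $\asymp U'(w)$.
\end{proof}

We shall measure errors against a weight. For $\theta\in(0,1)$ define
$$\phi(x,z):=wU'(w)\Big(\frac{z}{S(w)}\Big)^{\theta/2},\qquad\chi(w):=\big[wU'(w)S(w)^{-\theta/2}\big]^{1/(1-\theta)},$$
so that $\phi=z^{\theta/2}\chi(w)^{1-\theta}$. As $\theta\to0$, the elasticity $w\chi'/\chi$ converges uniformly to $1+wU''/U'$, which is at most $1-p_0<1-p$. Fix $\theta$ so small that
$$\frac{wU''}{U'}\le\frac{w\chi'}{\chi}\le1-p\qquad\text{and}\qquad\frac\theta2(1-\gamma_0)\le1-\gamma_1.$$
Considering $\rho\ge1$ and $\rho\le1$ separately, the first condition yields
\begin{equation}\label{chi}
\frac{\chi(\rho w)}{\chi(w)}\le\rho^{1-p}+\frac{U'(\rho w)}{U'(w)},\qquad\rho,w>0.
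\end{equation}
The second condition, \eqref{scale} and the bound $y\lesssim w$ show that $y/w\lesssim(y/w)^{1-\gamma_1}\lesssim(z/S(w))^{\theta/2}\lesssim1$ on $\Oc$. With Lemma \ref{l:barrier}(ii), this gives
\begin{equation}\label{phi}
(u-f)+yU'(w)\lesssim\phi\lesssim wU'(w)\qquad\text{on }\Oc.
\end{equation}

\begin{Lemma}\label{l:mesh}
There is $h_0>0$ such that, for $P=(x_0,z_0)\in\Oc$, $0<h\le h_0$ and $G=\{z_0e^{jh}:j\in\mathbb Z\}$,
$$u(P)-u_G(P)\lesssim h^2\phi(P).$$
\end{Lemma}

\begin{proof}
We compensate for the interpolation error by a small increase of the price. By \eqref{scale} and the bound $y\lesssim w$, there is $h_1>0$ such that $x+R(\zeta)\in[w/2,2w]$ whenever $(x,z)\in\Oc$ and $|\ln(\zeta/z)|\le h_1$. For these $\zeta$, \eqref{Rder} gives
\begin{equation}\label{fder}
zf_z(x,\zeta)\asymp yU'(w),\qquad z^2|f_{zz}(x,\zeta)|\lesssim\Big(\frac{y^2}{w}+y\Big)U'(w)\lesssim yU'(w).
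\end{equation}
Let $K>0$, $2h\le h_1$ and $Kh\le1$. The grid points adjacent to $e^{Kh^2}z$ are then in this range of $\zeta$. Hence
$$(If)(x,e^{Kh^2}z)\ge f(x,z)+(c_1K-c_2)h^2yU'(w),\qquad(x,z)\in\Oc,$$
with positive constants $c_1,c_2$ independent of $K$. Take $K:=c_2/c_1$ and $h_0:=(h_1/2)\wedge K^{-1}$. Lemma \ref{l:paste}(ii) then gives $u(x,z)\le(Iu_G)(x,e^{Kh^2}z)$ on $\Oc$.

It follows that $u(x_0,e^{-Kh^2}z_0)\le u_G(P)$ if $(x_0,e^{-Kh^2}z_0)\in\Oc$. If this point is outside $\Oc$, the same inequality holds, since there $u=f\le f(P)$. Finally, by concavity of $u$ in $z$,
$$u(P)-u(x_0,e^{-Kh^2}z_0)\le\frac{1-e^{-Kh^2}}{1-e^{-h_1}}\big[u(P)-f(x_0,e^{-h_1}z_0)\big].$$
The bracket is $\lesssim\phi(P)$ by \eqref{phi} and \eqref{fder}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $e_m:=\sup_D(u-f_m)/\phi$. The numerator vanishes outside $\Oc$, so $e_0\lesssim1$ by \eqref{phi}. Fix $P=(x,z)\in\Oc$, $N\ge1$ and $h\le h_0$, and let $G$ be the grid of Lemma \ref{l:mesh} through $z$.

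\emph{Step 1: a strategy with a cash reserve.} Let $0<s<w/2$ and $P^-:=(x-s,z)$. Apply Lemma \ref{l:key} at $P^-$, with $\ell=0$ and $\eps=sU'(w)$, and denote the result by $(Q^-,A)$. Then $Q=(X,Z):=Q^-+(s,0)$ is a $2N$-splitting of $P$ within $D_G$. Let $W:=X+R(Z)$. Both $f$ and $u_G$ increase with $x$, the latter by Lemma \ref{l:barrier}(iii). So \eqref{key1} gives
\begin{equation}\label{reserve}
u_G(P^-)\le sU'(w)+\E\big[f(Q)\1_{A^c}+u(Q)\1_A\big].
\end{equation}

\emph{Step 2: decay of the weight.} We have $\E[u_G(Q)]\le u_G(P)$, and $\E[u_G(Q^-)]\ge u_G(P^-)-sU'(w)$ by \eqref{key1}. Concavity in $x$ and Lemma \ref{l:barrier}(iii) therefore give
$$s\,\E[U'(W)]\lesssim\E\big[u_G(Q)-u_G(Q^-)\big]\le u_G(P)-u_G(P^-)+sU'(w)\lesssim sU'(w).$$
Also $\E[W^{1-p}]\lesssim\E[\Psi(Q)]\le\Psi(P)\lesssim w^{1-p}$. By \eqref{chi}, these two bounds imply $\E[\chi(W)]\lesssim\chi(w)$, uniformly in $s$. H\"older's inequality and \eqref{key2} now yield
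\begin{equation}\label{decay}
\E[\phi(Q)\1_A]\le\big(\E[\sqrt Z\,\1_A]\big)^\theta\big(\E[\chi(W)]\big)^{1-\theta}\lesssim e^{-\theta Nh/2}\phi(P).
\end{equation}

\emph{Step 3: conclusion.} By \eqref{split} and \eqref{reserve},
$$f_{m+4N}(P)\ge\E[f_m(Q)]\ge u_G(P^-)-sU'(w)-e_m\,\E[\phi(Q)\1_A].$$
Insert \eqref{decay}, let $s\to0$, and use Lemma \ref{l:mesh}. Since $P\in\Oc$ is arbitrary, we obtain
$$e_{m+4N}\lesssim h^2+e^{-\theta Nh/2}e_m.$$
Lemma \ref{l:rec} gives $e_n\lesssim n^{-2}$. The theorem follows from the upper bound in \eqref{phi} and Theorem \ref{t:frt}.
\end{proof}

\subsection{Slow convergence in the critical case}\label{s:slow}

\begin{proof}[Proof of Theorem \ref{t:slow}]
Here $z=\sqrt y$. For a nonnegative utility $H$ and $0\le n\le\infty$, let $\Ec_n[H]$ be the value at $P$ of the $n$-th envelope of $H(x+z^2)$. Each functional $\Ec_n$ is monotone, positively homogeneous and subadditive. Moreover $\Ec_\infty$ commutes with increasing limits, because these preserve separate concavity.

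\emph{Step 1: $b_n:=\Ec_n[\sqrt{\cdot}\,]$ is finite for finite $n$, but $b_\infty=\infty$.} Let $f=\sqrt{x+z^2}$, so that $\sqrt{x^+}\le f\le\sqrt{x^+}+z$. If $f_{2n}\le f+nz$, then
$$f_{2n+1}\le\sqrt{x^+}+(n+1)z\le f+(n+1)z.$$
The right-hand side is concave in $x$, so it also dominates $f_{2n+2}$. By induction, every $f_n$ is finite.

Suppose that $u$ is finite at $P$, and hence on $D$. By scaling, $u(a^2x,az)=a\,u(x,z)$ for $a>0$. For $x>0$ and $a>1$, concavity in $z$ between $0+$ and $a$ gives
$$u(x,1)\ge(1-a^{-1})\sqrt x+a^{-1}u(x,a)=(1-a^{-1})\sqrt x+u(x/a^2,1).$$
Letting $a\to\infty$, we get $u(x,1)-u(0,1)\ge\sqrt x$ for all $x>0$. This is impossible for a finite concave function on $(-1,\infty)$.

\emph{Step 2: construction of $U$.} Let $L_M(w):=M\ln(1+\sqrt w/M)$. Its relative risk aversion is
$$\frac12+\frac{\sqrt w}{2(M+\sqrt w)}\in\Big(\frac12,1\Big).$$
Since $L_M\le\sqrt M\,w^{1/4}$, and the utility $w^{1/4}$ satisfies Assumption \ref{ass}, we have $\Ec_\infty[L_M]<\infty$. As $M\to\infty$, $L_M$ increases to $\sqrt{\cdot}$, so $\Ec_\infty[L_M]\to\infty$.

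As $U$ can be multiplied by a constant, we may assume $\eps_n\le1$. Choose integers $-1=n_0<n_1<\cdots$ with $\eps_n\le2^{-j}$ for $n>n_j$. Starting from $H_0=0$, we construct $H_j=H_{j-1}+\delta_jL_{M_j}$ such that
$$\Ec_\infty[H_j]=2-2^{1-j},\qquad0<\delta_j\le\bar\delta_j:=2^{-j}/b_{n_j}.$$
To do so, choose $M_j$ with $\bar\delta_j\Ec_\infty[L_{M_j}]\ge2$. The map $\delta\mapsto\Ec_\infty[H_{j-1}+\delta L_{M_j}]$ is Lipschitz. It equals $2-2^{2-j}$ at $0$ and is at least $2$ at $\bar\delta_j$, so a suitable $\delta_j$ exists.

Let $U:=\sum_j\delta_jL_{M_j}$. We have $\sum_j\delta_j<\infty$, and $L_M,L_M',L_M''$ are locally bounded on $(0,\infty)$, uniformly in $M$. So $U$ is $C^2$, with $U'>0$ and relative risk aversion in $(1/2,1)$. Also $\Ec_\infty[U]=2$, so $\bar V$ is finite. For $n_{j-1}<n\le n_j$,
$$\Ec_n[U]\le\Ec_\infty[H_{j-1}]+b_n\sum_{i\ge j}\delta_i\le2-2^{2-j}+2^{1-j}.$$
Hence $\Ec_\infty[U]-\Ec_n[U]\ge2^{1-j}\ge\eps_n$.
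\end{proof}

\section{Appendix: power utility function}

In this section $U=U_p$, $z=y^{1-\gamma}$ and $r=x/y$. We use the identities
$$U(ab)=U(a)+a^{1-p}U(b),\qquad(1-p)U(t)=t^{1-p}-1,\qquad k+1-p=1-\gamma,$$
which also hold for $p=1$.

We recognize envelopes by the following criterion. Let $a$ and $b$ be $C^1$ functions on an open interval. Suppose that $b$ is concave, is affine on a bounded subinterval $(s_1,s_2)$ with $s_2$ an interior point, and equals $a$ outside $(s_1,s_2)$. Then $b$ is the concave envelope of $a$ in each of these cases:
\begin{itemize}
\item[(E1)] $s_1$ is an interior point, and on $(s_1,s_2)$ the function $a$ is concave, then convex, then concave;
\item[(E2)] $s_1$ is the left end of the interval, $a(s_1+)=b(s_1+)$, and on $(s_1,s_2)$ the function $a$ is convex, then concave.
\end{itemize}
Indeed, $a-b$ and its derivative vanish at each interior $s_i$. So $a\le b$ on the concave pieces, and consequently on the convex piece. Conversely, any concave majorant of $a$ lies above the chord $b$.

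\begin{proof}[Proof of Theorem \ref{t:power}]
\emph{Step 1: the parameters.} Differentiation gives $g(1)=0$, $g'(1)=p/k>1$, and
\begin{equation}\label{gder}
g''(t)=-\frac{p(1-\gamma)}{k}t^{p-2},\qquad tg'(t)-g(t)=\frac{q(t)}k,\quad\text{where }q(t):=k+1-(1-\gamma)t^p.
\end{equation}
Note that $q(t)$ has the sign of $t_*-t$. The function
$$g(t)-(t-1)=\frac{t^p}{k}\big(1-t^{-p}-kU(t)\big)$$
is strictly concave. It is negative for large $t$, because $kU(\infty)>1$. So it has one root $t_1>1$ and is positive on $(1,t_1)$. As $1-t_*^{-p}=p/(k+1)$, condition \eqref{gamble} means $t_*<t_1$. On $(1,t_1]$ we have $\eta>0$, $\xi>-1$ and $\eta-\xi=(g-t+1)\eta\ge0$, with equality only at $t_1$.

From the definitions of $g$ and $\Theta$,
$$U(1+\xi)+\lambda(\eta-\xi)=U(\eta)+\Theta\eta^{-k},\qquad\lambda=\eta^{-p}-k\Theta\eta^{-k-1}.$$
Hence $\varphi_t$ is $C^1$. When the first identity is differentiated in $t$, the terms in $\xi'$ and $\eta'$ cancel, leaving
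\begin{equation}\label{omega}
\Theta'=\omega\lambda',\qquad\omega:=(\eta-\xi)\eta^k.
\end{equation}
Since $\lambda=(g/t)^p$, \eqref{gder} and \eqref{omega} show that $\lambda$ and $\Theta$ increase strictly on $(1,t_*]$ and decrease strictly on $[t_*,t_1]$. Both are positive and tend to $0$ as $t\downarrow1$, where they are of order $(t-1)^p$ and $(t-1)^\gamma$ respectively.

\emph{Step 2: concavity of $F_t$.} On the third piece,
\begin{equation}\label{phi2}
\varphi_t''(r)=r^{-k-2}\big[k(k+1)\Theta-pr^{1-\gamma}\big],\qquad F_t=U(x)+\Theta x^{-k}z.
\end{equation}
The operator $\Lc:=y^2\partial_{yy}+\gamma y\partial_y$ is a positive multiple of $\partial_{zz}$. With $l_t(r):=p(k+1)r-k(1+p\xi)$, we compute
\begin{equation}\label{LF}
\Lc f=y^{1-p}\frac{\gamma r-k}{(1+r)^{p+1}},\qquad\Lc F_t=\lambda y^{1-p}\,l_t(r)\quad\text{for }\xi<r<\eta.
\end{equation}
Substituting the values of $\xi$ and $\Theta$, we find at the junction $r=\eta$ that
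\begin{equation}\label{signs}
\varphi_t''(\eta+)=-\eta^{-p-1}t^{-p}q(t),\qquad l_t(\eta)=\eta\,q(t).
\end{equation}
If $t\le t_*$, then \eqref{phi2} and \eqref{signs} show that $F_t$ is concave in $x$. If $t\ge t_*$, then $l_t\le0$ on $[\xi,\eta]$. In particular $l_t(\xi)=p\xi-k\le0$, so $\xi<k/\gamma$ and $\Lc f<0$ for $r\le\xi$. Thus $F_t$ is concave in $z$ for $t\ge t_*$.

\emph{Step 3: the successive envelopes.} Recall that $\xi(t_1)=\eta(t_1)>0$. For $x\le0$, $F_{t_1}=f$ is concave in $z$. For $x>0$, $f$ is convex and then concave in $z$ by \eqref{LF}, and both $f$ and $F_{t_1}$ tend to $U(x)$ as $z\downarrow0$. By (E2), $f_1=F_{t_1}$.

Now let $t\in(t_*,t_1]$ be such that $F_t\ge f$, and let $\hat t\in(1,t_*)$ solve $\Theta(\hat t)=\Theta(t)$. Denote the parameters at $\hat t$ by hats. By \eqref{phi2} and \eqref{signs}, the function $U(r)+\Theta r^{-k}$ has a single inflection point, which lies in $(\eta,\hat\eta)$. We claim that
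\begin{equation}\label{strict}
\hat\lambda>\lambda.
\end{equation}
The derivative $\varphi_t'$ is at least $\lambda$ up to the inflection point, and then decreases strictly to $\hat\lambda$ at $\hat\eta$. If $\hat\lambda\le\lambda$, integration over $[\hat\xi,\hat\eta]$ gives
$$\varphi_t(\hat\xi)<\varphi_t(\hat\eta)-\hat\lambda(\hat\eta-\hat\xi)=U(1+\hat\xi),$$
which contradicts $F_t\ge f$. This proves \eqref{strict}, that is, $\hat\xi<\xi$. So $\varphi_{\hat t}=\varphi_t$ outside $(\hat\xi,\hat\eta)$, and (E1) gives $(F_t)^{{\rm conc}_x}=F_{\hat t}$.

By \eqref{strict} there is a unique $\tilde t\in(t_*,t)$ with $\lambda(\tilde t)=\hat\lambda$. Then $\xi(\tilde t)=\hat\xi$ and $l_{\tilde t}=l_{\hat t}$. By \eqref{signs}, this increasing affine function is negative at $\eta(\tilde t)$ and positive at $\hat\eta$. Hence $\eta(\tilde t)<\hat\eta$, and $F_{\tilde t}=F_{\hat t}$ for $r\le\eta(\tilde t)$, in particular for $x\le0$. For $x>0$, on the remaining interval of $z$, the function $F_{\tilde t}$ is affine, while $F_{\hat t}$ is affine, then convex, then concave. Both tend to $U(x)$ as $z\downarrow0$. By (E2), $(F_{\hat t})^{{\rm conc}_z}=F_{\tilde t}$.

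By induction, $(t_n)$ is well defined and $f_n=F_{t_n}$. The odd terms decrease to some $t_+\ge t_*$, so the even terms increase to some $t_-\le t_*$. In the limit, $\Theta(t_-)=\Theta(t_+)$, $\lambda(t_-)=\lambda(t_+)$ and $F_{t_+}\ge f$. If $t_+>t_*$, then $t_-<t_*$, and this contradicts \eqref{strict}. So $t_+=t_-=t_*$ and $u=F_{t_*}$. Together with Theorem \ref{t:frt}, this proves (i).

\emph{Step 4: asymptotics.} By \eqref{gder},
$$\lambda''(t_*)=-\frac{p^2(k+1)\eta_*\lambda_*}{kt_*^2}<0.$$
So $s(t):={\rm sgn}(t-t_*)\sqrt{\lambda_*-\lambda(t)}$ is a smooth coordinate near $t_*$, with $s'(t_*)^2=-\lambda''(t_*)/2$. At $t_*$ we have $\xi'=0$ and $\eta'=-\eta_*/t_*$, hence $\omega'/\omega=-\nu/t_*$. Put $\omega_*:=\omega(t_*)$ and $\kappa:=\nu/(t_*s'(t_*))$. Then $\omega=\omega_*(1-\kappa s+O(s^2))$, and integrating \eqref{omega} gives
\begin{equation}\label{expand}
\lambda_*-\lambda=s^2,\qquad\Theta_*-\Theta=\omega_*\Big(s^2-\frac{2\kappa}3s^3+O(s^4)\Big).
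\end{equation}
Let $s_j:=s(t_{2j+1})=-s(t_{2j})$, which decreases to $0$. Taking square roots in $\Theta_*-\Theta(t_{2j})=\Theta_*-\Theta(t_{2j-1})$, we get
$$s_j+\frac\kappa3s_j^2=s_{j-1}-\frac\kappa3s_{j-1}^2+O(s_{j-1}^3).$$
Thus $1/s_j-1/s_{j-1}\to2\kappa/3$, so $s_j\sim3/(2\kappa j)$. By \eqref{expand},
$$n^2\big(\lambda_*-\lambda(t_n)\big)\to\frac9{\kappa^2}=\Lambda,\qquad n^2\big(\Theta_*-\Theta(t_n)\big)\to\omega_*\Lambda.$$

For $r\le\xi_*$ the error is zero. For $\xi_*<r<\eta_*$ and large $n$, $\varphi_{t_n}(r)$ is given by the second formula in its definition. Viewed as a function of $\lambda$, that formula has derivative $r-\xi$, so $n^2(\varphi_{t_*}-\varphi_{t_n})(r)\to\Lambda(r-\xi_*)$. For $r>\eta_*$ the third formula applies for large $n$, and the limit is $\Lambda\omega_*r^{-k}$. At $r=\eta_*$ one of these two formulas applies for each large $n$, and they give the same limit. This proves (ii).
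\end{proof}

\end{document}
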